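# Solomonoff Induction Is Inconsistent for Coin Tossing

Claude

*Autonomous unpublished manuscript*

## Abstract

Solomonoff's predictor converges on every computable source. On independent tosses of a coin with an arbitrary real bias, its cumulative squared error is known to be $O(\log n)$, which leaves open whether its forecasts converge. We prove that they need not. Every interval contains a bias $\theta$ for which the forecasts of every universal semimeasure, normalized or not, fail to converge in probability and are almost surely dense in $[0,1]$. The expected number of visits to a small neighborhood of any wrong value in the first $n$ tosses is $\Theta(\log n)$, the largest possible order. Almost sure divergence holds for a comeager set of i.i.d. sources on any finite alphabet. It also occurs in supervised learning with one i.i.d. input bit and a fixed rate of label noise. The proof places a misleading hypothesis at every scale of the parameter and reuses the prior weight that pays for it.

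## 1 Introduction

Solomonoff induction [1, 2] is Bayesian prediction with a prior over all programs. It is a standard idealization of learning, and it has been used as a model of what a pretrained sequence predictor can learn from its context [3, 4]. Its convergence theorem assumes a computable source. This assumption already fails for a coin whose bias is an incomputable real number, although Laplace's rule of succession learns every coin. Does Solomonoff induction learn every coin as well?

There is good reason to expect so. The universal prior dominates Laplace's prior, so its cumulative log loss is at most a constant larger on every sequence. This is the basis of the argument that it can replace continuous Bayesian mixtures even for incomputable parameters [5, 6]. However, the resulting regret bound grows like $\log n$. It gives convergence of time averages and allows infinitely many large errors.

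We show that these errors occur, as often as the regret bound allows up to a constant factor. The bias is fixed in advance and the tosses are independent. Nevertheless, the predictor almost surely gives heads a probability above $0.99$ infinitely often, and below $0.01$ infinitely often.

The paper makes four contributions.

1. A single bias on which all universal semimeasures are inconsistent, both almost surely and in probability (Section 4).
2. Matching bounds of order $\log n$ on the number of large errors (Sections 5.6 and 5.7).
3. Almost sure divergence for a topologically typical i.i.d. source (Corollary 1).
4. Inconsistency of label prediction with i.i.d. inputs and a computable noisy labeling rule (Corollary 2).

## 2 Related Work

### 2.1 Solomonoff Induction on Incomputable Sources

Hutter [5] transfers the logarithmic regret of parametric Bayes mixtures to the universal prior, without requiring the parameter to be computable. Troiani and Murfet [7] prove related code length bounds for singular models. These results control cumulative loss. Ryabko and Hutter [8] show that domination with a slowly decreasing coefficient gives convergence on average, and that it does not in general give convergence of individual forecasts. Their counterexamples use specially constructed predictors and do not decide the question for the universal one.

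### 2.2 Constructions Against the Universal Semimeasure

Hutter and Muchnik [9] construct a universal semimeasure that fails to converge on a Martin-Löf random sequence. Lattimore and Hutter [10] extend this to every universal mixture. Those sequences form a null set under the source, whereas the failure below has probability one.

Like Hutter and Muchnik, we approach the counterexample from the left. Our recursive procedure follows the style of the game of Andreev and Kumok [11], in which subtrees are played in turn and abandoned if the opponent sends them too much mass. The additional ingredients here are the reuse of prior weight and a Kraft inequality for overlapping typical sets.

### 2.3 Prediction of Labels

Lattimore, Hutter and Gavane [12] prove that the normalized predictor learns computable deterministic labels under arbitrary inputs. Bauwens and Kuznetsov [13] study the rate of this convergence. The first open question in [12], repeated in [14], asks about stochastic labels. Kusum [15] obtains a positive answer for a different predictor, based on reflective oracles. Corollary 2 shows that the ordinary predictor fails even when the inputs are i.i.d.

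### 2.4 Consistency of Bayes Procedures

For i.i.d. data on a finite alphabet, a prior on the simplex is consistent at every point of its support [16]. Classical inconsistency results, including Freedman's category theorem, use infinite-dimensional parameters [17, 18]. Our unknown parameter is one real number. The inconsistency comes from the non-i.i.d. hypotheses that a universal prior must contain.

## 3 Preliminaries

Let $A$ be a finite alphabet with at least two letters, and let $\varnothing$ be the empty string. We write $\|\cdot\|$ for the $\ell_1$ norm on $\mathbb R^A$. A real number or function is *lower semicomputable* if it is the limit of a computable nondecreasing sequence of rational approximations.

**Definition 1 (Universal Semimeasure).** A semimeasure is a function $\nu:A^*\to[0,1]$ with $\nu(x)\ge\sum_{a\in A}\nu(xa)$. A lower semicomputable semimeasure $M$ is *universal* if, for every lower semicomputable semimeasure $\nu$, there is $c>0$ with $M\ge c\nu$.

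The Solomonoff prior of any universal monotone machine is universal [19]. A universal semimeasure is positive on all strings. The values of any semimeasure on a prefix-free set sum to at most $1$.

**Definition 2 (Forecasts).** The forecast and the normalized forecast after $x$ are
$$M(a\mid x)=\frac{M(xa)}{M(x)},\qquad M_{\rm norm}(a\mid x)=\frac{M(xa)}{\sum_b M(xb)}.$$

The distance between the two forecasts is $1-\sum_aM(a\mid x)$. Hence every probability vector $q$ satisfies
$$\|M_{\rm norm}(\cdot\mid x)-q\|\le 2\,\|M(\cdot\mid x)-q\|.\tag{1}$$

**Definition 3 (Coin Family).** Let $\pi_0,\pi_1$ be rational probability vectors whose supports $A_0,A_1$ partition $A$. Put $p_\theta=(1-\theta)\pi_0+\theta\pi_1$, and let $P_\theta$ be the law of an i.i.d. sequence $X_1,X_2,\dots$ with marginal $p_\theta$.

The ordinary coin is the case $A_0=\{0\}$, $A_1=\{1\}$. The general case lets us attach a noisy label to each toss. Let $S(x)$ count the letters of $x$ in $A_1$. For $|x|=n$, the probability $P_\theta(x)$ equals $\theta^{S(x)}(1-\theta)^{n-S(x)}$ times a factor that does not depend on $\theta$.

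## 4 Main Theorem

**Theorem 1.** *Fix a coin family and an interval $J\subset(0,1)$ of positive length. There is a lower semicomputable $\theta\in J$ with the following property. Let $M$ be any universal semimeasure, $q$ any probability vector on $A$, and $\varepsilon>0$. Put*
$$V_n=\#\{t<n:\ \|M(\cdot\mid X_{1:t})-q\|<\varepsilon\}.$$
*Then, under $P_\theta$:*

*(a)* $\displaystyle\limsup_{t\to\infty}P_\theta\big(\|M(\cdot\mid X_{1:t})-q\|<\varepsilon\big)>0$.

*(b)* $\displaystyle\liminf_{n\to\infty}\mathbb E V_n/\ln n>0$.

*(c)* $\displaystyle\limsup_{n\to\infty}V_n/\ln n>0$ *almost surely.*

*(d) If $\varepsilon<\|q-p_\theta\|$, then $V_n=O(\ln n)$ in expectation and almost surely.*

*The same statements hold for $M_{\rm norm}$.*

Part (a) rules out convergence to $p_\theta$ in probability. Part (c), applied to rational $q$ and $\varepsilon$, shows that almost surely every probability vector is a limit point of the forecasts.

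## 5 Proof of Theorem 1

Consider a hypothesis that imitates the coin for $n$ tosses and then switches to $q$. It misleads $M$ if its weight is comparable to the weight $M$ gives to all explanations of those tosses. We need such hypotheses at infinitely many scales, with bounded total weight, while $M$ is still being enumerated. This is possible because weight can be reused. Once finer hypotheses nearby have enough total weight, they dominate the coarse hypothesis on the strings where it was needed.

The proof proceeds in three steps.

1. We arrange the hypotheses in a tree and show that a semimeasure cannot outweigh too many of them (Sections 5.1 and 5.2).
2. We find a branch on which a positive fraction are never outweighed, using bounded total weight (Sections 5.3 and 5.4).
3. We show that each such hypothesis causes a wrong forecast with positive probability (Section 5.5).

Throughout, $\mathbf M$ is one fixed universal semimeasure.

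### 5.1 A Tree of Hypotheses

Shrinking $J$, assume that it is closed and has rational endpoints. Choose an integer $G\ge4$ such that $|J|\ge1/G$ and $p_\tau(a)\ge1/G$ for all $\tau\in J$ and $a\in A$. In particular, $\tau(1-\tau)\ge1/(2G)$ on $J$. Fix a computable list $q_1,q_2,\dots$ of rational probability vectors in which each one occurs infinitely often.

**Table 1.** Parameters of level $k\ge1$.

| Symbol | Role | Definition |
|---|---|---|
| $j_k$ | class | $1+$ the exponent of $2$ in $k$ |
| $N_k$ | reuse factor | $2G^{j_k}$ |
| $s_k$ | weight of a node | $s_1=48$, $\ s_{k-1}=2N_ks_k$, $\ s_{-1}=s_0$ |
| $R_k$ | number of children | $s_{k-2}/s_{k+1}$ |
| $d_k$ | spacing of siblings | $d_1=1/G$, $\ d_{k+1}=d_k/R_k^3$ |
| $n_k$ | sample size | $(R_k/d_k)^2$ |

The numbers $R_k$ and $n_k$ are integers, and
$$R_k\ge4N_kN_{k+1}\ge16Gj_k,\qquad n_{k+1}\ge n_k+j_k,\qquad \ln n_k=O(k).\tag{2}$$
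The last bound follows from $\sum_{l\le k}j_l\le2k$ and $\sum_{l\le k}\ln R_l\le3\sum_{l\le k+1}\ln(2N_l)$. At least $\lfloor K/2^j\rfloor$ of the first $K$ levels have class $j$.

Each node $u$ has a rational bias $\theta_u$. The root has level $1$ and bias $\min J$. A node $u$ of level $k$ has $R_k$ children, with biases $\theta_u+md_{k+1}$ for $0\le m<R_k$, ordered by $m$. For this node put
$$s(u)=s_k,\qquad P_u=P_{\theta_u},\qquad I_u=[\theta_u,\ \theta_u+d_k/R_k^2],$$
$$T_u=\{x\in A^{n_k}:\ |S(x)-n_k\theta_u|\le j_k\sqrt{n_k}\}.$$
Since $|I_u|=R_kd_{k+1}$, the intervals are nested along branches, and all of them lie in $J$. Intervals of siblings of level $k$ are at distance at least $d_k/2$.

**Lemma 1.** *Let $u$ have level $k$.*

*(i) If $\tau\in I_u$ and $x\in T_u$, then $\frac12\le P_\tau(x)/P_u(x)\le2$.*

*(ii) If $\tau\in I_u$, then $P_\tau(T_u)\ge1-1/j_k^2$.*

*(iii) If $v$ is incomparable with $u$ and their last common ancestor has level $i$, then*
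$$P_v(T_u)\le4\Big(\frac{d_k}{R_kd_{i+1}}\Big)^2.$$

*(iv) No string belongs to two different sets $T_u$.*

*Proof.* Write $n=n_k$ and $j=j_k$, and note that $\sqrt n\,|I_u|=1/R_k$.

(i) On $I_u$ we have
$$\Big|\frac{d}{d\tau}\ln P_\tau(x)\Big|=\frac{|S(x)-n\tau|}{\tau(1-\tau)}\le4Gj\sqrt n.$$
So $\ln P_\tau(x)$ varies over $I_u$ by at most $4Gj/R_k\le1/4$.

(ii) Outside $T_u$ we have $|S(x)-n\tau|\ge j\sqrt n/2$. The variance of $S$ is at most $n/4$, and Chebyshev's inequality gives the claim.

(iii) On $T_u$ we have $|S(x)/n-\theta_u|\le jd_k/R_k<d_k/4$. Also $|\theta_u-\theta_v|\ge d_{i+1}/2\ge d_k/2$. Hence $|S(x)/n-\theta_v|>d_{i+1}/4$ on $T_u$. Chebyshev's inequality bounds the probability by $4/(nd_{i+1}^2)$.

(iv) The inequalities in (iii) separate distinct nodes of the same level. Strings from different levels have different lengths. ∎

### 5.2 A Kraft Inequality for Heavy Nodes

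Call a node $u$ *heavy* if
$$\sum_{x\in T_u}P_u(x)\Big(\frac{\mathbf M(x)}{s(u)P_u(x)}\Big)^{1/3}>1.\tag{3}$$
Heaviness is semidecidable, because $T_u$ is finite and $\mathbf M$ is lower semicomputable.

One sequence can pass through the sets $T_u$ of many incomparable nodes at different times. The same mass of $\mathbf M$ can therefore count toward many nodes. The cube root in (3) lets us control this.

**Lemma 2.** *Let $F$ be a finite antichain of heavy nodes. Suppose that, for each $i$ and each node of level $i$, the members of $F$ in its subtree have total weight at most $s_{i-1}$. Then $W=\sum_{u\in F}s(u)<8$.*

*Proof.* Assume that $F$ is nonempty. Fix $u\in F$ of level $k$. For $1\le i<k$ put $\Pi_i=\prod_{l=i+1}^{k-1}R_l$. Then $d_k/d_{i+1}=\Pi_i^{-3}$, and
$$\frac{s_{i-1}}{s_k}=\frac{s_{k-2}}{s_k}\prod_{l=i+1}^{k-1}\frac{s_{l-2}}{s_{l-1}}\le R_k\Pi_i .$$
Group the other members of $F$ by their last common ancestor with $u$. Lemma 1(iii) gives
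$$\sum_{v\in F}s(v)P_v(T_u)\le s_k+\sum_{i=1}^{k-1}\frac{4s_k}{R_k\Pi_i^5}\le s_k+\frac{8s_k}{R_k}\le2s_k.\tag{4}$$

Let $T=\bigcup_{v\in F}T_v$, and put $w(x)=s(v)P_v(x)$ for $x\in T_v$. For $x\in T$, let $D(x)\ge1$ be the number of prefixes of $x$ that lie in $T$, including $x$ itself. Each set $\{x\in T:D(x)=m\}$ is prefix-free, so
$$\sum_{x\in T}\frac{\mathbf M(x)}{D(x)^2}\le\sum_{m\ge1}\frac1{m^2}<2.$$
By (4),
$$\sum_{x\in T}w(x)D(x)\le\sum_{v\in F}s(v)\sum_{u\in F}P_v(T_u)\le2W.$$
Multiply (3) by $s(u)$, sum over $F$, and apply Hölder's inequality:
$$W<\sum_{x\in T}\big(w(x)D(x)\big)^{2/3}\Big(\frac{\mathbf M(x)}{D(x)^2}\Big)^{1/3}\le(2W)^{2/3}\,2^{1/3}=2W^{2/3}.$$
Thus $W<8$. ∎

### 5.3 Construction of the Bias

A *tolerance* is a sequence $\eta=(\eta_1,\eta_2,\dots)$ of positive rationals with $\eta_j=2^{-j-1}$ for all but finitely many $j$. Write $|\eta|=\sum_j\eta_j$. The following procedure opens nodes and maintains a set of *active* nodes, initially empty.

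> **Run$(u,\eta)$**, for a node $u$ of level $k$ and class $j=j_k$.
>
> Let $r$ denote the current total weight of the active proper descendants of $u$. Loop conditions are checked between child calls.
>
> 1. Open $u$ and make it active. If $|\eta|\ge1$, return.
> 2. *Early phase.* While $r<s_k$, call Run on the next unused child, with the tolerance obtained from $\eta$ by halving $\eta_j$. Throughout this phase, search in parallel for a confirmation that $u$ is heavy. If one is found, abort all running calls below $u$, *mark* $u$, and return.
> 3. *Late phase.* While $r<N_ks_k$, call Run on the next unused child, with the tolerance obtained from $\eta$ by multiplying $\eta_j$ by $1+1/(2N_k)$.
> 4. *Retire* $u$, making it inactive, and return.

At every step of the computation, each running search advances by one step. If several succeed together, the one nearest the root takes effect. Marked nodes and nodes whose calls are aborted stay active. Once a call has returned or been aborted, nothing in its subtree changes again.

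We start Run at the root with $\eta_j=2^{-j-1}$ for all $j$, so that $|\eta|=1/2$.

The *load* of $u$ is the total weight of the active nodes in its subtree, including $u$. Its *unmarked load* omits the subtrees rooted at marked nodes.

**Lemma 3.** *Consider a call Run$(u,\eta)$ at level $k$.*

*(i) The load of $u$ never exceeds $s_{k-1}$. If $u$ is marked, its load is at most $3s_k$.*

*(ii) On return, the load is at least $s_k$. The call never runs out of children.*

*(iii) On return, the unmarked load is at most $|\eta|$ times the load.*

*Proof.* (i) At any time only finitely many nodes have been opened, so we may use induction from the leaves. Each child has load at most $s_k$, and a child is started only when $r<N_ks_k$. The load is therefore at most $(N_k+2)s_k\le s_{k-1}$. During the early phase the same count gives $3s_k$.

(ii) On return, either $u$ is active or $r\ge N_ks_k$. This proves the first claim. Each returning child thus adds at least $s_{k+1}$ to $r$, so at most $N_ks_k/s_{k+1}\le R_k$ children are used.

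(iii) Use induction on the order of returns. The claim is immediate for returns in steps 1 and 2. For a return in step 4, let $r_1$ and $r_2$ be the total loads of the early and late children. Then $r_1\ge s_k$ and $r_1+r_2\le(N_k+1)s_k$, so $r_2\le N_kr_1$. The unmarked load is at most
$$\Big(|\eta|-\frac{\eta_j}2\Big)r_1+\Big(|\eta|+\frac{\eta_j}{2N_k}\Big)r_2\le|\eta|(r_1+r_2).\qquad∎$$

**Lemma 4.** *There is an infinite branch $u_1,u_2,\dots$ of opened nodes with the following properties.*

*(i) For each $j$ there are levels $k_1<k_2<\cdots$ of class $j$ and a constant $C_j$ such that $k_m\le C_jm$ and no $u_{k_m}$ is heavy.*

*(ii) The unique point $\theta\in\bigcap_kI_{u_k}$ is lower semicomputable.*

*Proof.* Suppose that the root call returns. Its load is at least $48$, and at least half of it lies in subtrees of marked nodes. Let $F$ be the set of marked nodes with no marked proper ancestor. By Lemma 3(i), $\sum_{u\in F}s(u)\ge24/3=8$. The members of $F$ are heavy and active, so Lemma 3(i) also verifies the hypothesis of Lemma 2. This contradicts Lemma 2.

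Say that a call is *permanent* if it neither returns nor is aborted. We have shown that the root call is permanent. A permanent call has $|\eta|<1$ and makes finitely many child calls, the last of which is permanent. The permanent calls therefore form an infinite branch $u_1,u_2,\dots$.

Call level $k$ *early* if $u_{k+1}$ was started in the early phase of $u_k$, and *late* otherwise. At an early level the search runs forever without success, so $u_k$ is not heavy.

Fix $j$ and put $N=2G^j$. Suppose that the levels $k\le K$ of class $j$ consist of $e$ early and $\ell$ late ones. The tolerance at $u_{K+1}$ satisfies
$$1>\eta_j=2^{-j-1-e}\Big(1+\frac1{2N}\Big)^{\ell}\ge2^{-j-1-e+\ell/(2N)}.$$
Hence $\ell<2N(e+j+1)$, and
$$\lfloor K/2^j\rfloor\le e+\ell\le(2N+1)e+2N(j+1).$$
So there are infinitely many early levels of class $j$, and the $m$-th is at most $C_jm$ for a suitable $C_j$. This proves (i).

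Every opened node is on the branch or in the subtree of an earlier sibling of a branch node. Thus $\theta$ is the supremum of $\theta_u$ over all opened nodes. These nodes are computably enumerated, which proves (ii). ∎

This $\theta$ is the bias in Theorem 1.

### 5.4 Reuse of Prior Weight

For a node $u$ of level $k$, let $\mu_u$ be the probability measure that draws the first $n_k$ letters i.i.d. from $p_{\theta_u}$ and all later letters i.i.d. from $q_{j_k}$. We have no bound on the sum of $s(u)$ over all opened nodes. The next lemma shows that a universal semimeasure must respect all these weights nonetheless.

**Lemma 5.** *For every universal $M$ there is $c>0$ such that, for every $k$ and every opened node $u$ of level $k$,*
$$M(x\sigma)\ge c\,s_k\,\mu_u(x\sigma)\qquad\text{for all }x\in T_u,\ \sigma\in A^{j_k}.$$

*Proof.* Let $g_u$ equal $s_k\mu_u$ on these strings $x\sigma$, and $0$ on all other strings. At any time in the computation, consider the finite measure
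$$\Lambda=\sum_{v\text{ active}}s(v)\mu_v .$$
Its total mass is at most $s_0$ by Lemma 3(i).

We claim that $\Lambda\ge g_u$ for every $u$ opened so far. This is clear if $u$ is active. If $u$ is retired, its active proper descendants have total weight at least $N_ks_k$. Each such descendant $v$ has $\theta_v\in I_u$, and $\mu_v$ agrees with $P_v$ on the first $n_k+j_k$ letters by (2). Lemma 1(i) gives
$$\mu_v(x\sigma)=P_v(x)P_v(\sigma)\ge\frac{P_u(x)}{2G^{j_k}}\ge\frac{\mu_u(x\sigma)}{N_k}.$$
Multiplying by $s(v)$ and summing over $v$ proves the claim.

Now let $g=\sup_{u\text{ opened}}g_u$, and define
$$\nu(z)=\frac1{s_0}\,\sup_Z\sum_{z'\in Z}g(z').$$
Here $Z$ ranges over finite prefix-free sets of extensions of $z$, with $z$ itself allowed. The function $\nu$ is lower semicomputable, and $\nu\ge g/s_0$. Taking unions of sets $Z$ shows that $\nu(z)\ge\sum_a\nu(za)$.

The tree is finitely branching, so a finite set $Z$ involves only finitely many of the functions $g_u$. At some time, a single measure $\Lambda$ dominates all of them. Since $Z$ is prefix-free, its sum is at most $s_0$. Thus $\nu(\varnothing)\le1$, so $\nu$ is a semimeasure, and $M$ dominates it. ∎

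### 5.5 From Prior Weight to Forecasts

**Lemma 6.** *For every universal $M$ there are numbers $\varepsilon_j\to0$ with the following property. Suppose that $u_k$ is not heavy and $j_k=j$. Then there is $E_k\subseteq A^{n_k}$ with $P_\theta(E_k)\ge1-3/j$ such that each $x\in E_k$ has a continuation $\sigma(x)$, of length less than $j$, satisfying*
$$\|M(\cdot\mid x\sigma(x))-q_j\|\le\varepsilon_j .$$

*Proof.* Write $u=u_k$, and let
$$E_k=\{x\in T_u:\ \mathbf M(x)\le j^3s_kP_u(x)\}.$$
Since (3) fails, Markov's inequality gives $P_u(T_u\setminus E_k)\le1/j$. Lemma 1(i) and (ii) then give $P_\theta(E_k)\ge1-2/j-1/j^2\ge1-3/j$.

By the universality of $\mathbf M$, the semimeasure $M$ is at most a constant times $\mathbf M$. Combining this with Lemma 5, we obtain $C\ge1$, independent of $k$ and $j$, such that
$$\frac{M(x\sigma)}{M(x)}\ge\frac{1}{Cj^3}\prod_{i=1}^jq_j(\sigma_i)\qquad(x\in E_k,\ \sigma\in A^j).$$
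Draw the letters of $\sigma$ i.i.d. from $q_j$. Taking logarithms and expectations gives
$$\sum_{i=0}^{j-1}\mathbb E\,\mathrm{KL}\big(q_j\,\big\|\,M(\cdot\mid x\sigma_{1:i})\big)\le\ln(Cj^3).$$
So some string of length less than $j$ has divergence at most $\ln(Cj^3)/j$. Complete the forecast at that string to a probability vector by adding a dummy letter, to which $q_j$ gives mass zero. Pinsker's inequality proves the claim with $\varepsilon_j=\sqrt{2\ln(Cj^3)/j}$. ∎

### 5.6 The Matching Upper Bound

The following bound is known in expectation [5]. We include the standard Hellinger martingale argument, used for example in [9], because it also gives the almost sure version.

**Proposition 1.** *For every $\tau\in(0,1)$ and universal $M$, put $\Delta_t=\|M(\cdot\mid X_{1:t})-p_\tau\|$. Under $P_\tau$,*
$$\sum_{t<n}\Delta_t^2\le4\ln(n+1)+O(1)$$
*in expectation, and almost surely with a random constant.*

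*Proof.* The measure $\xi=\int_0^1P_\lambda\,d\lambda$ is computable. The beta integral gives $\xi(x)\ge P_\tau(x)/(n+1)$ for $|x|=n$. Hence $M(x)\ge cP_\tau(x)/(n+1)$ for some $c>0$.

Put $\beta_t=\sum_a\sqrt{p_\tau(a)M(a\mid X_{1:t})}$. After adding a dummy letter as above, the inequality between total variation and Hellinger affinity gives $\beta_t^2\le1-\Delta_t^2/4$. The process
$$Y_n=\prod_{t<n}\frac1{\beta_t}\sqrt{\frac{M(X_{t+1}\mid X_{1:t})}{p_\tau(X_{t+1})}}$$
is a nonnegative martingale of mean $1$, and
$$\frac14\sum_{t<n}\Delta_t^2\le-2\sum_{t<n}\ln\beta_t\le2\ln Y_n+\ln\frac{n+1}c .$$
Finally, $\mathbb E\ln Y_n\le0$ by Jensen's inequality, and $\sup_nY_n<\infty$ almost surely. ∎

### 5.7 Completion and Consequences

*Proof of Theorem 1.* Fix $M$, $q$ and $\varepsilon$. There are arbitrarily large $j\ge7$ with $\|q_j-q\|+\varepsilon_j<\varepsilon$. Fix one, and take the levels $k_1<k_2<\cdots$ from Lemma 4. Put $t_m=n_{k_m}$. By Lemma 4 and (2), there is $C'$ such that
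$$t_m+j\le t_{m+1},\qquad \ln t_m\le C'm.\tag{5}$$

Let $B_m$ be the event $X_{1:t_m}\in E_{k_m}$. Let $H_m$ be the event that $B_m$ occurs and the sequence continues with $\sigma(X_{1:t_m})$. Every letter has probability at least $1/G$, so
$$P_\theta(B_m)\ge1-3/j,\qquad P_\theta(H_m\mid X_{1:t_m})\ge G^{-j}\mathbf 1_{B_m}.\tag{6}$$
On $H_m$, the forecast is within $\varepsilon$ of $q$ at some time in $[t_m,t_m+j)$. These windows are disjoint, so
$$V_{t_{m+1}}\ge\sum_{i\le m}\mathbf 1_{H_i}.\tag{7}$$

(a) By (6), $P_\theta(H_m)\ge G^{-j}/2$. Each window therefore contains a fixed time at which the forecast is within $\varepsilon$ of $q$ with probability at least $G^{-j}/(2j)$.

(b) For large $n$, choose $m$ with $t_{m+1}\le n<t_{m+2}$. Then $\mathbb EV_n\ge mG^{-j}/2$ by (7), and $\ln n\le C'(m+2)$ by (5).

(c) The event $H_i$ is determined by $X_{1:t_{i+1}}$. The variables $\mathbf 1_{H_i}-P_\theta(H_i\mid X_{1:t_i})$ are therefore bounded martingale differences, and their averages tend to zero almost surely. By (6) and (7),
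$$V_{t_{m+1}}\ge G^{-j}\sum_{i\le m}\mathbf 1_{B_i}-o(m)\qquad\text{almost surely.}$$
For each $m$, Markov's inequality shows that $\sum_{i\le m}\mathbf 1_{B_i}\ge m/2$ with probability at least $1-6/j$. By the reverse Fatou lemma, this holds for infinitely many $m$ with probability at least $1-6/j$. With (5), we get
$$P_\theta\Big(\limsup_nV_n/\ln n>0\Big)\ge1-6/j .$$
The event on the left does not depend on $j$, and $j$ can be arbitrarily large. Its probability is therefore $1$.

(d) Each time counted by $V_n$ has $\Delta_t\ge\|q-p_\theta\|-\varepsilon>0$. Apply Proposition 1.

For $M_{\rm norm}$, parts (a)–(c) follow from (1) and the statements for $M$ with $\varepsilon/2$. Part (d) follows from Proposition 1 and (1) applied to $p_\theta$. ∎

**Corollary 1 (Typical Sources).** *Fix a universal $M$ on $A^*$. Let $\mathcal B$ be the set of probability vectors $p$ such that, under i.i.d. sampling from $p$, almost surely every probability vector is a limit point of the forecasts. Then $\mathcal B$ is a dense $G_\delta$ subset of the simplex and has Lebesgue measure zero.*

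*Proof.* A nonempty open subset of the simplex contains a rational vector with positive entries. Varying one entry and rescaling the others gives a coin family through that vector. Theorem 1, applied to a short interval, shows that $\mathcal B$ is dense.

For rational $q$ and $m\ge1$, let $U_{q,m}$ be the event that $\|M(\cdot\mid X_{1:t})-q\|<1/m$ for some $t\ge m$. These events decrease with $m$, so
$$\mathcal B=\bigcap_{q,m}\{p:\ \Pr\nolimits_p(U_{q,m})>1-1/m\}.$$
The probability $\Pr_p(U_{q,m})$ is a supremum of finite-horizon probabilities, each a polynomial in $p$. Every set in the intersection is therefore open.

Solomonoff's theorem [2, 5] states that $M(\cdot\mid X_{1:t})-\mu(\cdot\mid X_{1:t})\to0$ almost surely under every computable measure $\mu$. Apply it to the uniform mixture of all i.i.d. laws. The forecasts of this mixture are given by Laplace's rule and converge to $p$ almost surely for each $p$. By Fubini's theorem, the forecasts of $M$ converge to $p$ almost surely for Lebesgue almost every $p$. ∎

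**Corollary 2 (Supervised Learning).** *Fix a rational noise rate $\rho\in(0,1)$. There is $\theta\in(0,1)$ with the following property. Draw input bits $x_t$ i.i.d. with bias $\theta$, and let $y_t$ be $x_t$ flipped independently with probability $\rho$. For every universal $M$ on binary strings, the error of the label forecast*
$$M(1\mid x_1y_1\cdots x_ty_t\,x_{t+1})$$
*does not tend to zero in probability. Almost surely, every number in $[0,1]$ is a limit point of these forecasts. The same holds for $M_{\rm norm}$.*

*Proof.* The pairs $x_ty_t$ form a coin family on $A=\{0,1\}^2$. The restriction of $M$ to strings of even length is universal on $A^*$. Indeed, a lower semicomputable semimeasure on $A^*$ extends to odd lengths by summing over the missing bit.

Given $v\in[0,1]$, apply Theorem 1 with $q(b1)=v/2$ and $q(b0)=(1-v)/2$ for both bits $b$. Suppose that the pair forecast after $z$ is within $\varepsilon<1/4$ of $q$. For either $b$,
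$$\tfrac12-\varepsilon\le\frac{M(zb0)+M(zb1)}{M(z)}\le\frac{M(zb)}{M(z)}\le\tfrac12+\varepsilon,$$
where the last inequality uses the first one for the other bit. Both label forecasts after $zb$ are thus within $8\varepsilon$ of $v$, whichever input $b$ arrives. Part (c) gives the claim about limit points. Part (a), with $v\notin\{\rho,1-\rho\}$ and small $\varepsilon$, gives the failure in probability. ∎

## 6 Discussion

### 6.1 Cumulative Loss and Consistency

By Hoeffding's inequality, Laplace's rule makes a bounded expected number of errors of any fixed size, uniformly in the bias. The universal predictor matches its log loss up to a constant and can still make $\Theta(\log n)$ such errors. There is no conflict, because Laplace's rule also has logarithmic regret, accumulated through many small errors. Domination bounds the total loss and does not determine how that loss is spread over time.

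### 6.2 Changing the Prior

The bias in Theorem 1 does not depend on the reference machine. Giving almost all prior weight to the correct model class does not help either. If $\xi$ is Laplace's measure, then $(1-\delta)\xi+\delta\mathbf M$ is universal for every rational $\delta\in(0,1)$. The proof also relativizes. For any oracle, the semimeasures that are universal relative to it fail on a bias that is lower semicomputable relative to it.

### 6.3 Limitations

- **The bias.** A bad bias is necessarily incomputable, and the bad biases form a Lebesgue null set.
- **The constants.** The lower bounds depend on $M$, $q$ and $\varepsilon$, and can be very small.
- **The almost sure rate.** Part (c) gives the logarithmic lower bound at infinitely many horizons. The bound in expectation holds at all large horizons.
- **The category result.** Corollary 1 concerns almost sure divergence. Failure in probability is proved for a dense set of sources.
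- **Trained models.** The results concern the exact universal prior and make no claim about finite networks trained to imitate it.

### 6.4 Future Directions

It remains to characterize the biases on which the forecasts converge, and to determine how this set depends on the reference machine. We also do not know whether failure in probability is comeager, or whether the limit superior in part (c) can be replaced by a limit inferior.

## 7 Conclusion

No universal semimeasure is consistent for all coins. On one fixed coin, the forecasts of every such semimeasure return to every neighborhood of every value, and the expected number of large errors has exact order $\log n$. For i.i.d. data with an arbitrary real parameter, the known convergence of Solomonoff induction on average cannot be strengthened to convergence of its forecasts.

## References

[1] R. J. Solomonoff. A formal theory of inductive inference, Parts I and II. *Information and Control* 7, 1964.

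[2] R. J. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. *IEEE Transactions on Information Theory* 24, 1978.

[3] J. Grau-Moya et al. Learning universal predictors. *ICML*, 2024.

[4] T. Genewein, L. K. Wenliang, J. Grau-Moya, A. Ruoss, L. Orseau and M. Hutter. Understanding prompt tuning and in-context learning via meta-learning. *NeurIPS*, 2025.

[5] M. Hutter. On universal prediction and Bayesian confirmation. *Theoretical Computer Science* 384, 2007.

[6] S. Rathmanner and M. Hutter. A philosophical treatise of universal induction. *Entropy* 13, 2011.

[7] W. Troiani and D. Murfet. Solomonoff induction and singular integrals. arXiv:2609.01666, 2026.

[8] D. Ryabko and M. Hutter. Predicting non-stationary processes. *Applied Mathematics Letters* 21, 2008.

[9] M. Hutter and A. Muchnik. On semimeasures predicting Martin-Löf random sequences. *Theoretical Computer Science* 382, 2007.

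[10] T. Lattimore and M. Hutter. On Martin-Löf (non-)convergence of Solomonoff's universal mixture. *Theoretical Computer Science* 588, 2015.

[11] M. Andreev and A. Kumok. The sum $2^{KM(x)-K(x)}$ over all prefixes $x$ of some binary sequence can be infinite. arXiv:1401.1467, 2014.

[12] T. Lattimore, M. Hutter and V. Gavane. Universal prediction of selected bits. *Algorithmic Learning Theory*, 2011.

[13] B. Bauwens and G. Kuznetsov. Solomonoff induction of selected bits and online classification. arXiv:2610.18632, 2026.

[14] C. Wyeth and M. Hutter. Formalizing embeddedness failures in universal artificial intelligence. arXiv:2505.17882, 2025.

[15] D. Kusum. Solomonoff induction with reflective oracles. arXiv:2611.14454, 2026.

[16] D. A. Freedman. On the asymptotic behavior of Bayes' estimates in the discrete case. *Annals of Mathematical Statistics* 34, 1963.

[17] D. A. Freedman. On the asymptotic behavior of Bayes estimates in the discrete case II. *Annals of Mathematical Statistics* 36, 1965.

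[18] P. Diaconis and D. Freedman. On the consistency of Bayes estimates. *Annals of Statistics* 14, 1986.

[19] A. K. Zvonkin and L. A. Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. *Russian Mathematical Surveys* 25, 1970.
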